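# A Short Proof of the Robustness Trade-off for $\ell_\infty$ and Spatial Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tramèr and Boneh showed that, in a simple Gaussian task, every classifier has average error at least $1/2-O(1/\sqrt N)$ against small $\ell_\infty$-noise and rotation-translations with budget $N$. Their proof applies the Berry–Esseen theorem to a Gaussian mixture, inverts a randomized attack, and composes two attacks.

We derive the bound from one exchange of coordinates and the variance of a sample mean. The proof gives an explicit constant and applies to a weaker adversary, who makes a single swap or a single translation. We also show that the original statement needs a hypothesis on the signal strength $\alpha$. It holds exactly when $\alpha^2>1/2$, and our proof covers this whole range. For smaller $\alpha$, the same proof gives the optimal exponent.

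## 1 Introduction

A classifier that resists one kind of adversarial perturbation can remain fragile under another. For example, training against $\ell_\infty$-noise gives little protection from small rotations and translations [3]. Tramèr and Boneh [10] proved that such conflicts are unavoidable in a statistical model of Tsipras et al. [11]. Their trade-off between $\ell_\infty$ and $\ell_1$-noise takes a few lines, which we recall in Section 2.3. Their main technical result [10, Theorem 2] is the trade-off between $\ell_\infty$-noise and spatial perturbations, and its proof is much longer. We therefore ask:

> *Is there an equally direct reason why $\ell_\infty$ and spatial robustness conflict?*

The proof in [10, Appendix G] has three stages. A lemma based on the Berry–Esseen theorem, obtained with help from Pinelis, shows that a random swap brings the data close to a hybrid distribution. A second randomized adversary is then built to invert such a swap. Finally, the two adversaries are composed, and the budget and total-variation error of the composition are checked.

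We avoid these stages. We write down one inequality for each permutation available to the adversary, and average these inequalities. The only estimate needed is that a mean of $n$ i.i.d. variables has $1/n$ times their variance.

That variance is finite precisely when the model's signal parameter satisfies $\alpha^2>1/2$. The theorem in [10] is stated for every constant $\alpha>0$, but we show that it is false for $\alpha^2\le1/2$. We thus prove it for every $\alpha$ for which it is true, and prove a corrected bound for the rest.

The new proof is Appendix A. Appendix B concerns only the correction.

## 2 Limits to Joint $\ell_\infty$ and Spatial Robustness

We keep the starting point of [10, 11]: a classifier must fail if two attacks make opposite classes look alike. Bhagoji et al. [2] and Pydi and Jog [8] develop this principle in general through optimal transport.

An average of likelihood ratios already appears in the mixture lemma of [10]. Bounding such an average by its second moment is a standard technique in hypothesis testing [4]; see also the shuffling lemma of Axelrod et al. [1]. That technique alone would shorten the first stage of the original proof and leave the other two in place. What removes them is the exchange inequality (4) below, which is similar in spirit to detailed balance for multiple-try Metropolis sampling [6].

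In later work, Kamath et al. [5] prove a trade-off for random cyclic shifts on a different distribution. Rowe et al. [9] show that linear classifiers fail against a swap composed with $\ell_\infty$-noise. We know of no earlier proof of the theorem considered here other than the original one.

### 2.1 Risk Against Two Adversaries

Let $f:\mathbb R^{d+1}\to\{-1,+1\}$ be a Borel measurable classifier and let $S$ be a set of perturbations. Write $\mathrm{acc}(S\mid y)$ for the probability that an input from class $y$ is labeled $y$ under every perturbation in $S$. For balanced classes, the adversarial risk and its average over two perturbation types are

$$
\mathcal R_{\rm adv}(f;S)=1-\frac12\sum_{y=\pm1}\mathrm{acc}(S\mid y),\qquad
\mathcal R^{\rm avg}_{\rm adv}(f;S,S')=\frac{\mathcal R_{\rm adv}(f;S)+\mathcal R_{\rm adv}(f;S')}{2}.
$$

Pairing each class under one attack with the opposite class under the other gives

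$$
\mathcal R^{\rm avg}_{\rm adv}(f;S,S')=\frac12-\frac14\sum_{y=\pm1}\Big(\mathrm{acc}(S'\mid y)+\mathrm{acc}(S\mid -y)-1\Big). \tag{1}
$$

### 2.2 The Gaussian Task

Fix $\alpha>0$ and put $\eta=\alpha/\sqrt d$. The label $y$ is uniform in $\{-1,+1\}$. Given $y$, the features are independent, with

$$
x_0\sim\mathcal N(y,\alpha^{-2}),\qquad x_1,\dots,x_d\sim\mathcal N(y\eta,1).
$$

We call $x_0$ the *strong* feature and the others *weak*. The set $S_\infty$ consists of the additive perturbations of $\ell_\infty$-norm at most $2\eta$.

As in [10], a rotation-translation (RT) is modeled as a permutation $\pi$ of the positions, acting by $(\pi x)_{\pi(i)}=x_i$. An adversary with *budget* $N$ may use permutations that send position $0$ to one of $N$ fixed positions.

We need only a few of these. Call a set $S_{\rm RT}$ of permutations *$n$-spreading* if it contains $\pi_1,\dots,\pi_n$ such that

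- the positions $t_j=\pi_j(0)$ are distinct and nonzero, and
- the positions $s_j=\pi_j^{-1}(0)$ are distinct and nonzero.

The adversary with budget $N\ge 2$ is $(N-1)$-spreading: take the swaps of position $0$ with the other allowed positions, for which $s_j=t_j$. The attack in [10] is built from these same swaps. Wrap-around translations of a grid by up to $k$ pixels in each direction are also $(N-1)$-spreading, with $N=(2k+1)^2$, if both sides of the grid have length at least $2k+1$.

### 2.3 A Single Swap Conflicts with $\ell_\infty$-Robustness

Take an input from class $-y$ and add $2y\eta$ to each weak feature. This perturbation lies in $S_\infty$. The result has a law $Q_y$ in which the strong feature is distributed as in class $-y$ and the weak features as in class $y$.

This already explains the $\ell_1$ trade-off [10, Theorem 1]. There, the strong feature equals $y$ with probability $p_0$ and $-y$ otherwise. Negating it costs $2$ in $\ell_1$-norm and turns class $y$ into exactly $Q_y$. Each summand in (1) is then at most $Q_y(f=y)+Q_y(f=-y)-1=0$, so the average risk is at least $1/2$.

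A spatial adversary cannot negate $x_0$. However, some of the weak features within its reach will happen to resemble a strong feature of the opposite class. Exchanging $x_0$ with one of them has nearly the same effect.

**Theorem 1.** *Let $\alpha^2>1/2$ and let $S_{\rm RT}$ be $n$-spreading. Every classifier $f$ satisfies*

$$
\mathcal R^{\rm avg}_{\rm adv}(f;S_\infty,S_{\rm RT})\ \ge\ \frac12-\frac{K}{2\sqrt n},
\qquad\text{where}\quad
K^2=\frac{\alpha^2}{\sqrt{2\alpha^2-1}}\exp\!\left(\frac{\alpha^2(1+\eta)^2}{2\alpha^2-1}\right)-1 .
$$

The proof is in Appendix A. Since $\eta\le\alpha$, the constant $K$ is bounded in terms of $\alpha$ alone. Taking $n=N-1$ gives the bound $1/2-O(1/\sqrt N)$ of [10, Theorem 2], uniformly in $d$ and $f$.

For the example $\alpha=2$, $d\ge200$, $N=49$ of [10], we have $K^2<2.19$, so the average risk is provably above $0.39$. The Monte Carlo estimate given there for the two-swap attack is about $0.425$.

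### 2.4 Weak Signals Give a Slower Rate

When $\alpha$ is small, $x_0$ has a large variance. It is then occasionally so extreme that it can be recognized wherever it is moved. This happens often enough to change the rate.

**Theorem 2.** *Fix $\alpha>0$ with $\alpha^2\le1/2$. There are constants $c,C>0$, depending only on $\alpha$, such that the following hold for all sufficiently large $n$ and all $d\ge n$.*

*(a) If $S_{\rm RT}$ is $n$-spreading, then every classifier $f$ satisfies*
$$\mathcal R^{\rm avg}_{\rm adv}(f;S_\infty,S_{\rm RT})\ge \tfrac12-n^{-\alpha^2}e^{C\sqrt{\log n}}.$$

*(b) If every permutation in $S_{\rm RT}$ maps $\{0,\dots,n\}$ to itself, then some classifier $f$ satisfies*
$$\mathcal R^{\rm avg}_{\rm adv}(f;S_\infty,S_{\rm RT})\le \tfrac12-n^{-\alpha^2}e^{c\sqrt{\log n}}.$$

The proof is in Appendix B. With $n=N-1$, part (b) covers the swaps used in [10] and all their compositions. When $d=n$, it covers every set of permutations. So the bound $1/2-O(1/\sqrt N)$ fails for $\alpha^2\le1/2$.

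The affected step in [10] is the mixture lemma, whose proof takes the second and third moments of a likelihood ratio to be finite. These moments are finite only for $\alpha^2>1/2$ and $\alpha^2>2/3$, respectively. By part (a), the qualitative conclusion of [10] survives for every $\alpha$: the advantage over guessing vanishes as $N$ grows.

## 3 Discussion and Open Problems

The spatial part of our argument uses only that the weak features are i.i.d. given the label, and that the strong feature has a square-integrable likelihood ratio with respect to them. Because the argument never composes two permutations, it applies to small translations without enlarging their range.

Independence is its main limitation, since nearby pixels in real images are correlated. It would be interesting to prove a similar bound when the weak features form a stationary random field, or when rotations interpolate between pixels.

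## A Proof of Theorem 1 (Trade-off between $\ell_\infty$-noise and a single permutation)

Fix $y$. Let $h$ be the density of $\mathcal N(y\eta,1)$, and let $z=(z_0,\dots,z_d)$ have i.i.d. coordinates with density $h$. Let $g_{\pm1}$ be the density of $\mathcal N(\pm1,\alpha^{-2})$, and put

$$
v=g_y/h,\qquad w=g_{-y}/h .
$$

The variables $v(z_i)$ and $w(z_i)$ have mean $1$. Their variances are at most $K^2$, because completing the square gives

$$
\int\frac{g_{\pm y}^2}{h}=\frac{\alpha^2}{\sqrt{2\alpha^2-1}}\exp\!\left(\frac{\alpha^2(1\mp\eta)^2}{2\alpha^2-1}\right). \tag{2}
$$

Define $B=\{x: f(x)=y\}$ and $A=\{x:\pi_jx\in B\text{ for all }j\}$. Weighting the law of $z$ by $v(z_0)$ gives class $y$. Weighting it by $w(z_0)$ gives $Q_y$, the $\ell_\infty$-perturbed class $-y$. Hence

$$
\mathrm{acc}(S_{\rm RT}\mid y)+\mathrm{acc}(S_\infty\mid -y)-1\ \le\ \mathbb E[\mathbf 1_A(z)\,v(z_0)]-\mathbb E[\mathbf 1_B(z)\,w(z_0)]\ =:\ \Delta_y. \tag{3}
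$$

**Exchange.** The vector $z'=\pi_jz$ has the same law as $z$. It satisfies $z'_0=z_{s_j}$ and $z'_{t_j}=z_0$, and it lies in $B$ whenever $z\in A$. Therefore

$$
\mathbb E\big[\mathbf 1_A(z)\,v(z_0)\,w(z_{s_j})\big]\ \le\ \mathbb E\big[\mathbf 1_B(z)\,w(z_0)\,v(z_{t_j})\big]. \tag{4}
$$

**Average.** Put $W=\frac1n\sum_j w(z_{s_j})$ and $V=\frac1n\sum_j v(z_{t_j})$. By the spreading property, each is independent of $z_0$, with mean $1$ and variance at most $K^2/n$. Averaging (4) over $j$ gives $\mathbb E[\mathbf 1_A\,v(z_0)W]\le\mathbb E[\mathbf 1_B\,w(z_0)V]$. Writing $a_+=\max(a,0)$, we obtain

$$
\begin{aligned}
\Delta_y&\le \mathbb E[\mathbf 1_A\,v(z_0)(1-W)]+\mathbb E[\mathbf 1_B\,w(z_0)(V-1)]\\
&\le\mathbb E(1-W)_++\mathbb E(V-1)_+\\
&=\tfrac12\mathbb E|W-1|+\tfrac12\mathbb E|V-1| .
\end{aligned}\tag{5}
$$

By Cauchy–Schwarz, $\Delta_y\le K/\sqrt n$. The theorem now follows from (1) and (3). ∎

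**Remark.** The adversary with budget $N$ may also use all $N$ cyclic shifts of positions $0,\dots,N-1$, and with these the last two steps merge into one line. Define $A$ using all the shifts, including the identity. Then $A\subseteq B$ and $A$ is shift-invariant. So for $u=v-w$, which has mean zero,

$$
\Delta_y\le\mathbb E[\mathbf 1_A(z)\,u(z_0)]=\mathbb E\Big[\mathbf 1_A(z)\cdot\frac1N\sum_{i<N}u(z_i)\Big]\le\sqrt{\frac{\operatorname{Var}u(z_0)}{N}}\le\frac{2K}{\sqrt N}.
$$

This is the classical argument that bounds the influences of a monotone transitive-symmetric Boolean function [7, Chapter 2].

## B Proof of Theorem 2 (The rate for weak signals)

Put $T=\sqrt{2\log n}$. All implied constants depend only on $\alpha$.

**Part (a).** Inequalities (3)–(5) do not use finite variance, so they hold for every $\alpha$. It remains to bound $\mathbb E|V-1|$ and $\mathbb E|W-1|$.

Split $v=v_1+v_2$, where $v_1(t)=v(t)\mathbf 1_{|t|\le T}$. Applying Cauchy–Schwarz to the centered average of $v_1$, and the triangle inequality to that of $v_2$, gives

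$$
\mathbb E|V-1|\le\sqrt{\mathbb E[v_1(z_0)^2]/n}+2\,\mathbb E[v_2(z_0)].
$$

Since $\alpha^2\le1/2$ and $\eta\le\alpha$,

$$
\mathbb E[v_1(z_0)^2]=\int_{-T}^T\frac{g_y^2}{h}\le e^{(1/2-\alpha^2)T^2+O(T)}=n^{1-2\alpha^2}e^{O(T)}.
$$

The Gaussian tail bound gives

$$
\mathbb E[v_2(z_0)]=\int_{|t|>T}g_y\le2e^{-\alpha^2(T-1)^2/2}=n^{-\alpha^2}e^{O(T)}.
$$

Thus $\mathbb E|V-1|\le n^{-\alpha^2}e^{O(T)}$. The same computation with $g_{-y}$ bounds $\mathbb E|W-1|$. Now apply (1), (3) and (5).

**Part (b).** Let $f(x)=+1$ if $\max_{0\le i\le n}x_i>T$, and $f(x)=-1$ otherwise. This classifier is invariant under $S_{\rm RT}$. Its RT risk therefore equals its unperturbed risk, which is at most $R:=\mathcal R_{\rm adv}(f;S_\infty)$. So it suffices to bound $R$.

Since $f$ is monotone, an optimal $\ell_\infty$-attack subtracts $2y\eta$ from every feature. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and set

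$$
a=\Phi(\alpha(T+1-2\eta)),\quad b=\Phi(\alpha(T-1+2\eta)),\quad p=\Phi(T-\eta)^n,\quad q=\Phi(T+\eta)^n.
$$

Under attack, $f$ outputs $-1$ with probability $ap$ on class $-1$, and with probability $bq$ on class $+1$. Hence

$$
1-2R=ap-bq\ge(a-b)p-(q-p).
$$

We have $\eta\le\alpha/\sqrt n$. So for large $n$, uniformly in $d\ge n$,

$$
\eta\le\tfrac18,\qquad T-\eta\ge1,\qquad n\varphi(T-\eta)\le \frac{e^{T\eta}}{\sqrt{2\pi}}\le\tfrac12 .
$$

Using $1-\Phi(t)\le\varphi(t)$ for $t\ge1$, we get $p\ge1-n\varphi(T-\eta)\ge\frac12$. Next,

$$
q-p\le n\big(\Phi(T+\eta)-\Phi(T-\eta)\big)\le2\eta\, n\varphi(T-\eta)\le\eta .
$$

Finally,

$$
a-b\ge\Phi\big(\alpha(T-\tfrac12)\big)-\Phi\big(\alpha(T-\tfrac34)\big)\ge\frac\alpha4\,\varphi\big(\alpha(T-\tfrac12)\big)=\Omega\big(n^{-\alpha^2}e^{\alpha^2T/2}\big).
$$

Together these give

$$
1-2R\ge\Omega\big(n^{-\alpha^2}e^{\alpha^2T/2}\big)-\alpha n^{-1/2}.
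$$

Because $\alpha^2\le1/2$, the first term dominates for large $n$, which proves (b). ∎
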